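# Inverse-Ackermann Consistency for Locally Initialized Skip List Networks with Short Predictions

Claude

*Autonomous unpublished manuscript*

## Abstract

In LASLiN, the learning-augmented overlay of Dallot et al., each of $n$ nodes chooses its skip list height without communication, from an untrusted prediction with $\lceil\ln n\rceil$ possible values. We determine how far this prediction can be shortened when the benchmark is the best skip list network of height at most $\lceil\ln n\rceil$.

With $q\ge2$ possible values, every algorithm that chooses heights without communication has consistency $\Omega(\alpha(n,q))$, where $\alpha$ is a two-parameter inverse Ackermann function. We match this bound while keeping the $O(\log^2 n)$ robustness of LASLiN, provided that the ids are $1,\dots,n$ or that nodes may show random labels to the predictor. In both settings, the optimal consistency with one bit per node is $\Theta(\alpha(n,2))$, and $\log^* n$ values suffice for constant consistency.

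## 1 Introduction

An overlay network can shorten its routes if it knows which nodes will communicate. Skip list networks (SLNs) make this adaptation simple, because one number per node, its height, determines the topology.

Dallot, Caldeira, Pourdamghani, Goussevskaia and Schmid [1] recently brought untrusted predictions to this setting. Their algorithm LASLiN adds uniform noise to a predicted height in $\{1,\dots,\lceil\ln n\rceil\}$. It never routes worse than the predicted SLN, and its routes have expected length $O(\log^2 n)$ whatever the predictions are.

This paper asks how many prediction values are needed. Since demand can occur at $\log n$ different distance scales, one might expect to need about that many. We show that one bit is almost enough, in either of the two settings below. We also show that no constant number of bits gives constant consistency.

### 1.1 Our Setup

**Local Initialization.** As in [1], a node fixes its height before it joins. It may use its id, $n$, random bits and its own prediction, which takes one of $q\ge 2$ values. It does not see the predictions of other nodes.

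**Prediction Model.** Our algorithm works in two settings.

- In the *ranked* setting, the ids are $1,\dots,n$, as in the calculations of [1]. Predictions are independent of all random bits.
- In the *labelled* setting, the ids are arbitrary distinct numbers and nodes do not know their ranks. Each node draws an independent random label, and predictions may depend on all labels. The remaining random bits are private.

We claim no upper bound when ids are arbitrary and all randomness is hidden. The lower bound covers that case too.

**Benchmark.** The consistency proof in [1] compares LASLiN with the SLN given as its prediction. We accordingly compare with the best SLN of height at most $H=\lceil\ln n\rceil$.

### 1.2 Contributions

Let $A_1(x)=2^x$ and $A_{k+1}(x)=A_k^{(x)}(1)$, where the superscript denotes iteration. Each $A_k$ is increasing on the positive integers, and $A_k(x)\ge2^x\ge 2x$. Define
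$$\alpha(n,q)=\min\{k\ge1: A_k(q+1)\ge n\}.$$
Thus $\alpha(n,2)$ is the usual inverse Ackermann function up to an additive constant, and $\alpha(n,\log^*n)\le2$.

Our first contribution is a construction of short *menus* of candidate heights, in both settings. By picking one entry per node, a predictor can imitate any SLN with small stretch (Theorem 1).

Our second is a lower bound of $(\alpha(n,q)-5)/4$ on the consistency of every locally initialized algorithm (Theorem 2). It allows shared randomness, lets the predictor see all random bits, and assumes no robustness. The obstacle is locality: there are only $2^{O(n)}$ SLN topologies, so $O(1)$ bits per node would describe the optimum if they could be decoded jointly.

Our third is an algorithm for both settings that is $(20\alpha(n,q)+O(1))$-consistent and $O(\log^2n)$-robust (Theorem 3). Its consistency is optimal up to a constant factor for every $q\ge 2$. The result is asymptotic: our additive constant is large, whereas LASLiN has consistency exactly $1$ with its longer predictions.

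## 2 Model and Metrics

Let $V$ be an ordered set of $n\ge2$ nodes. In proofs we name nodes by their ranks, so $[u,v]$ and $(u,v)$ are intervals of nodes.

**Definition 1 (SLN and cost [1]).** Given heights $h:V\to\mathbb R$, a pair $u<v$ is an *edge of $h$* if $h_x<\min(h_u,h_v)$ for all $x\in(u,v)$. Its *length* is $v-u$. A message always moves to the neighbor closest to its destination that does not lie beyond it. Let $d_h(u,v)$ be the number of hops. For a demand matrix $W\ge0$, let
$$\mathrm{Cost}(h,W)=\sum_{u,v}W(u,v)\,d_h(u,v),\qquad \mathrm{OPT}(W)=\min_{g:V\to[H]}\mathrm{Cost}(g,W).$$

**Definition 2 (Local algorithm).** An algorithm is *$q$-local* if each node's height is a function of its id, $n$, the random bits and its own prediction in $\{0,\dots,q-1\}$.

**Definition 3 (Consistency and robustness).** An algorithm is *$\gamma$-consistent* if, for every $W$, some predictions give expected cost at most $\gamma\,\mathrm{OPT}(W)$. It is *$\beta$-robust* if, for every $W$, all predictions give expected cost at most $\beta\,\mathrm{OPT}(W)$. In the labelled setting, predictions are functions of the labels in both cases.

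Edges never cross: edges $\{a,b\}$ and $\{a',b'\}$ with $a<a'<b<b'$ would give $h_{a'}<h_b<h_{a'}$. Call $x\in(u,v)$ *hidden for $(u,v)$* if both $[u,x)$ and $(x,v]$ contain a node strictly higher than $x$.

**Lemma 1.** *The route between $u<v$ visits exactly those nodes of $(u,v)$ that are not hidden. Consequently:*

- *(a) $d_h(u,v)\le d_h(u,x)+d_h(x,v)$ for $u\le x\le v$.*
- *(b) If $h'\ge h$ and they differ on at most $j$ nodes of $(u,v)$, then $d_{h'}(u,v)\le d_h(u,v)+j$.*
- *(c) If $h'$ preserves all strict inequalities of $h$, then $d_{h'}\le d_h$.*
- *(d) If the nodes of $Y$ are higher than all others, then routes between them are those of the SLN on $Y$ alone.*

*Proof.* A node that the route skips lies under one of its edges, so it is hidden. Conversely, let $x$ be hidden, and let $a<x<b$ be the nearest strictly higher nodes. Then $\{a,b\}$ is an edge. If the route from $u$ visits $a$, it next moves to $b$ or beyond. If it skips $a$, it lands at $b$ or beyond, since edges do not cross. Either way it skips $x$. The other direction is symmetric. Claims (a)–(d) follow by comparing the sets of hidden nodes. ∎

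Given heights $g$ and a partition of $V$ into consecutive intervals $B_1,\dots,B_p$, put $G_i=\max_{B_i}g$ and $G_0=G_{p+1}=\min_V g$. The *contraction* of $g$ is the height function $g^*_i=\max(G_{i-1},G_{i+1})$ on $[p]$.

**Lemma 2.** *If $\{u,v\}$ is an edge of $g$ with $u\in B_i$, $v\in B_j$ and $j\ge i+3$, then $\{i+1,j-1\}$ is an edge of $g^*$.*

*Proof.* Both $g^*_{i+1}$ and $g^*_{j-1}$ are at least $\min(g_u,g_v)$. For $i+1<l<j-1$, the intervals $B_{l-1}$ and $B_{l+1}$ lie in $(u,v)$, so $g_l^*<\min(g_u,g_v)$. ∎

## 3 Menus of Heights

This section builds the menus. A node that lacks the height it needs will forward its traffic to a nearby *hub* that has it. Reaching the hub is cheap, and the edges that pass no hub form a smaller instance of the same problem.

Fix an increasing map $\psi$ from ids to $(0,1/3)$. A *symbol* $(c,\pm)$, with integer *band* $c$, gives node $u$ the height $c\pm\psi(u)$. Comparisons between such heights depend only on the symbols and the order of the ids. A *menu* is a list of symbols. Its entries may carry tags that do not affect heights.

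**Definition 4 (Scheme).** A scheme gives each node a menu with $q$ entries from a fixed finite set. In a *ranked* scheme, the menu is a function of the node's rank. In a *labelled* scheme, all entries of all menus are independent, and the distribution of the $j$-th entry depends only on $j$.

It is an *$(m,q,s)$-scheme* if, for every finite $V$ and every $g:V\to\mathbb R$, some rule that sees all menus picks one entry per node so that the resulting heights $h$ satisfy
$$\mathbb E\,d_h(u,v)\le s\quad\text{for every edge }\{u,v\}\text{ of }g\text{ of length at most }m.$$

We may shift all bands by a constant, and pad menus with entries that are never picked. Everything in this section holds for both kinds of scheme.

### 3.1 Reaching a Hub

**Lemma 3.** *Let $g$ be any heights, and let $h^0$ be heights from bands below $c$. Let some nodes, the hubs, receive new heights from bands above $c$. Each other node can be given $(c,+)$, $(c,-)$ or its height in $h^0$ so that the resulting $h$ satisfies the following for every edge $u<v$ of $g$.*

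- *(i) If $[u,v]$ contains no hub, then $d_h(u,v)\le d_{h^0}(u,v)$.*
- *(ii) If $y$ and $y'$ are the first and last hubs in $[u,v]$, then $d_h(u,y)\le1$ and $d_h(y',v)\le1$.*

*Proof.* Call an edge of $g$ *covered* if its closed interval contains a hub. Among non-hubs, give $(c,+)$ to the right endpoints of covered edges, and $(c,-)$ to the remaining left endpoints of covered edges. The others keep $h^0$.

Since edges do not cross, all edges of $g$ at a node $x\in(u,v)$ stay within $[u,v]$. In case (i) they are uncovered, so $x$ keeps its height and Lemma 1(b) applies.

In case (ii), let $u<x<y$. An edge with right endpoint $x$ lies in $[u,x]$ and is uncovered. So $x$ has $(c,-)$ or its old height, and is lower than both $u$ and $y$. This gives $d_h(u,y)\le1$. If $v\ne y'$, then $v$ has $(c,+)$ and is higher than every non-hub to its left. This gives $d_h(y',v)\le1$. ∎

**Lemma 4.** *For every $T\ge0$ there is a $(2^T,3T+1,4)$-scheme.*

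*Proof.* All nodes get the same menu. One symbol suffices for $T=0$. For $T\ge1$, take the scheme for $T-1$ with bands below $c$, and add $(c,+)$, $(c,-)$ and $(c+1,+)$. Use the last symbol to make every $2^{T-1}$-th node a hub, and apply Lemma 3.

An edge containing no hub has length below $2^{T-1}$ and is handled by induction. Any other edge of length at most $2^T$ contains at most three hubs, so it needs at most $1+2+1$ hops. ∎

### 3.2 Sharing a Menu

Let $\Sigma$ be an $(m,re,s)$-scheme, and cut its menus into $r$ parts of $e$ entries. To *share* $\Sigma$, give each node a *slot* in $[r]$ and a *share* of $e$ entries, tagged with the slot:

- In the ranked case, node $(i-1)r+j$, with $j\in[r]$, has slot $j$ and receives part $j$ of the menu of rank $i$.
- In the labelled case, each node draws a uniform slot $j$ and receives part $j$ of a fresh menu.

Scan $V$ from the left, closing a *block* as soon as it contains all $r$ slots. The last block may be incomplete. By construction:

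**(S1)** Every interval containing all slots contains the last node of a complete block.

In a complete block, the first nodes of the $r$ slots together hold a whole menu. Given the slots, these menus are distributed exactly as those of $\Sigma$ on the ordered set of complete blocks. In the labelled case this uses the independence of entries.

Given $g$, apply the rule of $\Sigma$ to the contraction $g^*$ restricted to the complete blocks. The owner of the entry picked in block $i$ takes that symbol and becomes the hub $y_i$. Call an edge of $g$ from block $i$ to block $j$ *wide* if $j\ge i+2$. Lemmas 1(d) and 2 give:

**(S2)** If all non-hubs are lower than all hubs, then every wide edge of length at most $m$ satisfies $\mathbb E[d_h(y_{i+1},y_{j-1})\mid\text{slots}]\le s$.

**Lemma 5.** *Let $Q\ge64$. An $(m,Q,s)$-scheme and a $(Q^2,q,s+5)$-scheme of the same kind yield an $(m,q+3,s+5)$-scheme of that kind.*

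*Proof.* A new menu consists of a menu of the second scheme in bands below $c$, the two symbols $(c,\pm)$, and an independent one-entry share of the first scheme in bands above $c$. Choose hubs by sharing, choose $h^0$ by the second scheme, and apply Lemma 3.

Consider an edge $u<v$ of length $\ell\le m$, from block $i$ to block $j$, and condition on the slots. If the edge is wide, its first hub is $y_i$ or $y_{i+1}$, and its last is $y_{j-1}$ or $y_j$. Consecutive hubs are adjacent, so (S2) bounds its expected route length by $s+4$.

Suppose it is not wide and $\ell\le Q^2$. If it contains a hub, it contains at most two and needs at most three hops. Otherwise it needs at most $d_{h^0}(u,v)$ hops. Since $h^0$ is independent of slots and shares, the expectation is at most $s+5$.

Finally, let $\ell>Q^2$. By (S1), the edge is wide if two disjoint subintervals of $[u,v)$ with $\lfloor\ell/2\rfloor$ nodes each contain all slots. This always holds in the ranked case. In the labelled case it fails with probability at most $2Qe^{-\ell/(3Q)}$. The route has at most $\ell$ hops, so failure adds at most
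$$2Q\ell e^{-\ell/(3Q)}\le2Q^3e^{-Q/3}<1$$
to the bound $s+4$. ∎

**Theorem 1.** *For all $k,T\ge1$ there are ranked and labelled $\big((64A_k(T))^2,\,64T,\,5k\big)$-schemes.*

*Proof.* For $k=1$, use Lemma 4 with parameter $2T+12$. Its menus have $6T+37\le64T$ entries.

For the step from $k$ to $k+1$, put $a_0=1$ and $a_{t+1}=A_k(a_t)$. We construct a $((64a_t)^2,\,37+3t,\,5k+5)$-scheme for each $t$. Lemma 4 with parameter $12$ gives $t=0$. To pass from $t$ to $t+1$, apply Lemma 5 with $Q=64a_t$ and the $((64a_{t+1})^2,64a_t,5k)$-scheme supplied by induction on $k$. Finally, $a_T=A_{k+1}(T)$ and $37+3T\le64T$. ∎

## 4 A Lower Bound for Local Algorithms

This section shows that the Ackermann recursion cannot be avoided.

**Theorem 2.** *On every set of $n$ nodes, every $q$-local algorithm has consistency at least $(\alpha(n,q)-5)/4$. This holds even if the nodes share their random bits and the predictions depend on those bits.*

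A *$q$-menu system* gives the nodes pairwise disjoint nonempty sets of at most $q$ reals, called entries. A *selection* $h$ picks one entry per node.

A *probe* $(u,R)$ consists of an interval $R$, its *range*, and a *center* $u\in R$. Let $\rho_h(u,R)$ count the nodes $x\in R\setminus\{u\}$ that are highest in the closed interval between $u$ and $x$. By Lemma 1,
$$\rho_h(u,R)\le d_h(\min R,u)+d_h(u,\max R).\tag{1}$$

A family of probes is *nested* if any two of them satisfy one of the following:

- their ranges are disjoint;
- one range contains the other, is at least eight times as large, and has its center outside the smaller range.

In particular, the centers of a nested family are distinct.

**Lemma 6.** *For all $k\ge0$ and $q\ge2$, there are an integer $N=N_k(q)$ and a finitely supported distribution on nested families of probes in $[N]$, with weights $w$ summing to $1$, such that:*

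- *(U) the expected weight centered at each node is $1/N$;*
- *(L) every $q$-menu system satisfies $\mathbb E\min_h\sum w(u,R)\,\rho_h(u,R)\ge k/2$;*
- *(N) $64(qN)^8\le A_{k+1}(64q)$.*

*Proof.* We use induction on $k$, for all $q$ at once. For $k=0$, take $N=1$ and the probe $(1,\{1\})$. Assume the lemma for $k$.

**Construction.** Put $T=32q$ and $b_1=4$. For $1\le t\le T$, put
$$c_t=b_tN_k(qb_t),\qquad D_t=(qc_t)^7,\qquad b_{t+1}=D_tc_t.$$
Let $N_{k+1}(q)=b_{T+1}$. Partition the nodes into consecutive *$t$-blocks* of size $b_t$, and into consecutive *$t$-cells* of size $c_t$. A $t$-cell consists of $N_k(qb_t)$ $t$-blocks, and a $(t+1)$-block consists of $D_t$ $t$-cells.

The unique $(T+1)$-block is *active*, with weight $1$ and a uniformly random center. For $t=T,\dots,1$, process every active $(t+1)$-block $B$, of weight $w(B)$, as follows.

1. The $D_t-1$ $t$-cells of $B$ that avoid its center are *used*. In each, draw an independent copy of the family for $(k,qb_t)$, treating its $t$-blocks as nodes.
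2. For each probe $(B',R')$ of weight $w'$ in a copy, make $B'$ active with weight $w(B')=w(B)w'/(D_t-1)$. Draw its center $u'\in B'$ uniformly and independently.
3. Output the probe $(u',\bigcup R')$ with weight $w(B')/T$.

The active blocks of each level have total weight $1$, so the output weights sum to $1$.

**Nesting.** Probes from one copy inherit the property, and probes from disjoint cells have disjoint ranges. Otherwise, the lower-level probe lies in a used cell of an active block $B$ of the higher-level copy. Its range avoids the center of $B$ and has size at most $|B|/8$. The other probe's range either contains $B$ or avoids it, and its center is either the center of $B$ or outside $B$. So the output is nested.

**Property (U).** A cell of an active block is used with probability $(D_t-1)/D_t$, so it receives a $1/D_t$ fraction of that block's weight in expectation. By (U) for the copy, this weight is spread evenly in expectation over its $t$-blocks. By downward induction, all $t$-blocks have equal expected weight, counting inactive blocks as weight $0$. Centers are uniform, so (U) follows.

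**Property (N).** Write $A=A_{k+1}$ and $p_t=qb_t$. Then $p_{t+1}=(p_tN_k(p_t))^8$, so $64p_{t+1}\le A(64p_t)$ by induction. Also $64p_1=256q\le2^{q+8}\le A^{(q+8)}(1)$. Therefore
$$64p_{T+1}^8\le A(64p_{T+1})\le A^{(33q+9)}(1)\le A_{k+2}(64q).$$

**Property (L): gaining a hop.** Fix a $q$-menu system. For a selection $h$, let $\bar h(B)=\max_Bh$. Call an active block *lucky* if its center is its highest node. Each block counted by $\rho_{\bar h}$ contains a node counted by $\rho_h$, and an unlucky center block supplies one more. Thus
$$\rho_h\big(u',\textstyle\bigcup R'\big)\ge\rho_{\bar h}(B',R')+1-\mathbf 1[B'\text{ is lucky}].\tag{2}$$

On the $t$-blocks, $\bar h$ is a selection from the fixed $qb_t$-menu system obtained by merging the menus in each block. Within each copy, bound the weighted sum of $\rho_{\bar h}$ below by its minimum over these selections. Each copy is drawn independently of the weight of its parent block. By induction, the resulting lower bound, summed with the output weights, has expectation at least $k/2$.

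Let $\Lambda_t$ be the total weight of the lucky $t$-blocks. By (2), it remains to prove
$$\mathbb E\max_h\sum_{t=1}^T\Lambda_t\le T/2.\tag{3}$$

**Property (L): few blocks are lucky.** We track the average number of entries that do not exceed the maximum of the current block. For an interval $I$, let
$$\varphi(I,\tau)=\frac{\text{number of entries of nodes of }I\text{ that are at most }\tau}{|I|}\in[0,q].$$
For a $t$-block $B'$, let $\mathrm{Top}(B',\tau)$ be the set of owners of its $b_t/4$ largest entries that are at most $\tau$, or of all such entries if there are fewer. For an active $B'$ with center $u'$, put
$$f(B',\tau)=\mathbf 1[u'\in\mathrm{Top}(B',\tau)]+4\varphi(B',\tau).$$

Let $\tau\ge\bar h(B')$. If $B'$ is lucky and $u'\notin\mathrm{Top}(B',\tau)$, then at least $b_t/4$ of its entries lie in $(\bar h(B'),\tau]$. Hence, in every case,
$$\mathbf 1[B'\text{ is lucky}]+4\varphi(B',\bar h(B'))\le f(B',\tau).\tag{4}$$

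We will take $\tau$ to be the maximum of the parent block. That value depends on $h$, so we need an estimate for all thresholds at once.

Condition on all choices above level $t$, and fix an active $(t+1)$-block $B$. For each used cell $C$ of $B$, let $Y_C(\tau)=\sum w'f(B',\tau)$, summed over the copy in $C$. For fixed $\tau$, these variables are independent and lie in $[0,4q+1]$. Uniformity of the centers and (U) for the copy give
$$\mathbb E\,Y_C(\tau)\le\tfrac14+4\varphi(C,\tau).$$
Define
$$Z_B=\max_{\tau}\frac1{D_t-1}\sum_{C\text{ used}}\big(Y_C(\tau)-\mathbb E\,Y_C(\tau)\big),$$
where $\tau$ ranges over the entries in $B$. This variable does not depend on $h$.

We use the following standard consequence of Hoeffding's lemma [2, Section 2.5]. If each of $K$ variables is an average of $D$ independent variables in $[0,a]$, then the expected maximum of their signed deviations from their means is at most $a\sqrt{\ln K/(2D)}$.

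Put $x=qc_t\ge4q\ge8$. There are at most $x^8$ entries in $B$, and $D_t=x^7$. So
$$\mathbb E\,Z_B\le2x\sqrt{8x/x^7}<1/10.$$
Moreover, the average of $4\varphi(C,\tau)$ over the used cells is at most
$$4\varphi(B,\tau)+\frac{4q}{D_t-1}\le4\varphi(B,\tau)+\frac1{40}.$$

Let $\Phi_t=\sum w(B')\varphi(B',\bar h(B'))\in[0,q]$, summed over the active $t$-blocks. Apply (4) with $\tau=\bar h(B)$ inside each active $(t+1)$-block $B$, and sum with the block weights. For every $h$ we obtain
$$\Lambda_t+4\Phi_t\le\frac14+\frac1{40}+4\Phi_{t+1}+\sum_Bw(B)Z_B.$$
The potentials telescope over $t$. The left side of (3) is therefore at most
$$T\Big(\frac14+\frac1{40}+\frac1{10}\Big)+4q=\frac T2.\qquad∎$$

*Proof of Theorem 2.* Put $k=\alpha(n,q)-5$. We may assume $k\ge1$.

We first check that the family fits. For $x\ge2$, we have $A_{j+1}(x)=A_j(A_{j+1}(x-1))\ge A_j(2^{x-1})$. Three applications of $x\mapsto2^{x-1}$ take $q+1$ to at least $64q$: they take $3$ to $128$, and increasing $q$ by one at least doubles the result. By (N),
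$$N_k(q)\le A_{k+1}(64q)\le A_{k+4}(q+1)<n.$$
Place the family on the first $N_k(q)$ nodes. For each probe $(u,R)$ of weight $w$, add demand $w$ to each of the pairs $(\min R,u)$ and $(u,\max R)$. Call the resulting random matrix $W$.

Next we show $\mathrm{OPT}(W)\le2$. Each probe offers the height $1+\lceil\log_8|R|\rceil$ to its center and to the endpoints of its range. Offers are at least $2$, because $|R|\ge4$. They are at most $2+\log_8n\le H$, because $n>8^7$. Each node takes its largest offer, or height $1$ if it has none.

By nesting, a node of $R$ other than its center and endpoints receives offers only from ranges of size at most $|R|/8$. It is therefore lower than those nodes. Both demands of each probe need at most one hop, as claimed.

Now fix all random bits of the algorithm. Each node has at most $q$ possible heights. Perturb them to be distinct while preserving strict inequalities. By Lemma 1(c), no cost increases. By (1) and (L), the cost under the best predictions has expectation at least $k/2$ over $W$.

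Averaging over the random bits, some fixed $W$ has expected cost at least $k/2$, even when the predictions are chosen after seeing those bits. Since $\mathrm{OPT}(W)\le2$, the consistency is at least $k/4$. ∎

## 5 A Learning-Augmented SLN with Short Predictions

We now reduce the menus to $q$ choices and make the network robust. For robustness, a sparse set of high nodes follows the LASLiN rule.

Let $k=\alpha(n,q)$. Theorem 1 gives an $(n,64(q+1),5k)$-scheme. Since $64(q+1)\le192(q-1)$, we can pad its menus to $193$ parts of $q-1$ entries, with the last part never picked. Share this scheme using $193$ slots, and rescale its heights into $(0,1)$ by an increasing map.

Nodes of slot $193$ are *spare*. Each spare node $u$ has a *level* $\lambda_u\in[H]$.

- In the ranked setting, successive spare nodes cycle through the levels. Put $L=193H$.
- In the labelled setting, levels are independent and uniform. A node's label consists of its slot, share and level. Put $L=400H^2$.

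**Algorithm 1 (MENU).** Node $u$, with prediction $p\in\{0,\dots,q-1\}$, privately draws a uniform $U_u\in(0,1)$.

1. If $p=0$, it takes height $0$.
2. If $p\ge1$ and it is not spare, it takes the $p$-th entry of its share.
3. If $p\ge1$ and it is spare, it becomes a *tower* of height $1+\lambda_u+U_u$.
4. With private, independent probability $1/L$, it becomes a *guard*. A guard whose height is below $1$ raises it to $1+U_u$.

**Theorem 3.** *In the ranked and labelled settings, MENU is $q$-local, $(20\alpha(n,q)+O(1))$-consistent against SLNs of height at most $H$, and $O(\log^2n)$-robust. For any predictions, with probability $1-O(n^{-2})$, its maximum degree is $O(\log^2n)$ in the ranked setting and $O(\log^3n)$ in the labelled setting.*

*Proof.* Locality is immediate. For consistency, fix $g:V\to[H]$. Cut $V$ into consecutive *segments* $S_1,S_2,\dots$ of $L$ nodes, with the last possibly shorter. Let $z_i$ be the last node of each full segment $S_i$. Obtain $g'$ from $g$ by raising every $z_i$ to $H+1$.

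**Choosing hubs.** Apply the sharing rule of Section 3.2 to $g'$. Give each hub the prediction for its picked entry, and give all other nodes prediction $0$. Let $h^1$ be the resulting heights, ignoring guards. We claim that every edge $a<b$ of $g'$ satisfies
$$\mathbb E\,d_{h^1}(a,b)\le s',\qquad s'=5k+O(1).\tag{5}$$

Scan rightward from $a$ until all slots have appeared, and then continue until all have appeared again. Let $X$ count the nodes scanned, extending the slot sequence beyond $V$ if necessary. Define $X'$ likewise, scanning leftward from $b-1$. There are $193$ slots, so $X$ and $X'$ have constant expectation.

If the edge is not wide, (S1) gives $b-a\le X$. If it is wide, from block $i$ to block $j$, then (S1) gives $y_{i+1}-a\le X$ and $b-y_{j-1}\le X'$. Now (S2) proves (5).

**Choosing towers.** Let $g^*$ be the contraction of $g$ on the segments. Its values lie in $[H]$. In each full segment $S_i$, choose a spare node $t_i$ of level $g_i^*$ and change its prediction to $1$. No spare node was a hub.

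Such nodes always exist in the ranked setting. In the labelled setting, a given segment lacks one with probability at most $e^{-L/(193H)}\le n^{-2}$. Routes have fewer than $n$ hops, so the event that any segment lacks one adds at most $1$ to an expected route length. Below we bound the contribution of the complementary event.

**Consistency.** Let $h\ge h^1$ be the final heights. Consider an edge $u<v$ of $g$, with $u\in S_i$ and $v\in S_j$.

If $j\le i+1$, then $d_{g'}(u,v)\le2$ by Lemma 1(b). The two segments contain at most two towers and, in expectation, at most two guards. By (5) and Lemma 1(a,b), the contribution is at most $2s'+4$.

If $j\ge i+2$, we bound the route in three pieces, split at $t_{i+1}$ and $t_{j-1}$. Lemmas 2 and 1(c,d) give $d_h(t_{i+1},t_{j-1})\le1$.

For the first piece, let $x\in(u,t_{i+1})$ be neither a tower nor a guard. If $x$ is hidden for $(u,z_{i+1})$ under $h^1$, then it is hidden for $(u,t_{i+1})$ under $h$. Indeed, it still has a higher node on its left, and $t_{i+1}$ is higher on its right. Hence
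$$d_h(u,t_{i+1})\le d_{h^1}(u,z_{i+1})+1+\#\{\text{guards in }S_i\cup S_{i+1}\}.$$
The pair $\{z_i,z_{i+1}\}$ is an edge of $g'$, and so is $\{u,z_i\}$ unless $u=z_i$. The right side therefore has expectation at most $2s'+3$. The same bound holds for the last piece, using the edges $\{z_{j-2},z_{j-1}\}$ and $\{z_{j-1},v\}$ of $g'$.

Including the failure event, every edge of $g$ has expected route length at most $4s'+8=20k+O(1)$. Applying Lemma 1(a) along the routes of $g$ gives
$$\mathbb E\,d_h(u,v)\le(20k+O(1))\,d_g(u,v)$$
for all pairs. Taking $g$ optimal for $W$ proves consistency.

**Robustness and degree.** Fix arbitrary labels and predictions. Scan from a fixed node in a fixed direction, and call a node a *record* if no earlier node of the scan is strictly higher.

Records of height below $1$ precede the first guard. Their number has expectation at most $L$, and is $O(L\log n)$ with probability $1-n^{-3}$.

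Now condition on the guards. The nodes of height above $1$ form at most $H+1$ classes according to the integer parts of their heights. The $j$-th node of a class can be a record only if its value of $U$ is the largest of the first $j$ in that class. These events are independent and have probabilities $1/j$, because successive relative ranks in a uniform permutation are independent and uniform. The number of such records thus has expectation at most $(H+1)(1+\ln n)$. By Chernoff's bound, it is $O(\log^2n)$ with probability $1-n^{-3}$.

By Lemma 1, every node of a route is a record seen from one of its endpoints. So every route has expected length $O(L+\log^2n)=O(\log^2n)$. Any SLN needs at least one hop between distinct nodes, which proves robustness.

Every right neighbor of $u$ is a record in the rightward scan from $u+1$, and likewise on the left. A union bound over the $2n$ scans bounds the maximum degree by $O(L\log n+\log^2n)$, as claimed. ∎

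A demand between two consecutive nodes shows that consistency is always at least $1$. Theorems 2 and 3 therefore give the following.

**Corollary 1.** *In the ranked and labelled settings, the optimal consistency of $q$-local algorithms against SLNs of height at most $H$ is $\Theta(\alpha(n,q))$, whether or not $O(\log^2n)$ robustness is required. Constant consistency is possible with $q=q(n)$ values if and only if, for some fixed $k$, $A_k(q(n)+1)\ge n$ for all $n$.*

The proof of (5) uses no bound on the heights. If robustness is not required, the optimal consistency in these two settings is therefore $\Theta(\alpha(n,q))$ against SLNs of unrestricted height as well.

## 6 Related Work

**Overlay networks.** Avin, Salem and Schmid [3] study self-adjusting skip list networks. The closest work to ours is [1]. We take from it the model, real-valued heights, the integer-plus-noise rule for towers, and the analysis of that rule through records. Another version of [1] also analyzes binary predictions, for very sparse demands. Our bounds concern arbitrary demands and every $q\ge2$. Aradhya and Scheideler [4] use $O(\log n)$ bits of untrusted advice per node for a different purpose, self-stabilization.

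**Short predictions.** Learning-augmented skip lists for searching are studied in [5, 6]. Antoniadis et al. [7] study paging with one predicted bit per request. Balliu et al. [8] study distributed graph problems with few advice bits per node, where nodes may communicate to decode the advice.

**Inverse-Ackermann trade-offs.** Yao [9] and Alon and Schieber [10] established such trade-offs for range queries, or equivalently for the number of edges needed to shortcut a path. Our block recursion follows their pattern, and gaining hops by contracting blocks comes from the lower bound in [10]. Le, Milenković, Solomon and Than [11] reduce arboricity by routing shortcuts through intermediate vertices, which is similar in spirit to sharing a menu.

These edge-counting lower bounds do not directly apply here, because one prediction bit per node can already make any chosen pair adjacent. The difficulty is to serve many nested pairs at once, and the potential argument of Lemma 6 addresses this. We know of no earlier trade-off between prediction size and consistency for skip list networks under general demands.
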